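# Logarithmic Deadline Laws for Hidden Integer Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A privacy accountant that ignores deadlines lets the inputs wait for a favorable noise register. We measure the value of this waiting for stable rational feedback with discrete Gaussian innovations and hidden rounding. Yang et al. showed that $C$ participations among $\tau C$ releases cost $C\Phi(\tau)+O(\sqrt C)$, and that $\Phi(\tau)$ tends to the unrestricted rate $a_*$. We prove that $a_*-\Phi(\tau)$ is always at most a constant times a negative power of $\log\tau$. In general this cannot be improved. For each positive first-order slope and each $\alpha>0$, the gap is $\Omega((\log\tau)^{-\alpha})$ once the noise scale is large enough. For each rational squared noise scale and slope $1/B$ with $B$ large, it equals $(\log\tau)^{-\alpha_B+o(1)}$, and we determine $\alpha_B$ asymptotically. The bounds hold jointly in the participation cap and the deadline. In the second family, the unrestricted square-root law holds at deadline $\exp(C^b)$ for $b>1/(2\alpha_B)$ and fails for $b<1/(2\alpha_B)$. In both families the obstruction is arithmetic: no integer register is an optimal preparation.

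## 1 Introduction

Integer feedback subtracts a randomly rounded combination of past noise values from fresh noise. The information revealed by an input change depends on the rounding remainders that follow it. Two input rules can therefore gain by supplying equal inputs until the noise register has favorable digits. The register they wait for is a *preparation*.

Yang, Wen, Yu and Yuan [1] compute the privacy of this mechanism when waiting is free. With $C$ input changes, the privacy parameter is $Ca_*+O(\sqrt C)$. At a fixed ratio $\tau$ of releases to changes, they obtain $C\Phi(\tau)+O(\sqrt C)$. They prove that $\Phi(\tau)\to a_*$ and give a criterion for equality at finite $\tau$, called *saturation*. They give no rate for the limit and do not decide whether saturation occurs.

The rate determines when the unrestricted accountant describes a service of finite duration. One might expect its square-root law to hold at polynomial deadlines. We show that even $\exp(C^{100})$ releases can be too few.

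**A deadline law for every mechanism.** With discrete Gaussian noise, a deadline $T\ge2C$ lowers the privacy parameter by $O(C(\log(T/C))^{-\kappa}+\sqrt C)$. The exponent $\kappa>0$ depends on the mechanism (Theorem 2).

**Arbitrarily small exponents.** For every positive first-order slope and every $\alpha>0$, sufficiently large noise forces a loss of at least $cC(\log(T/C))^{-\alpha}-O(\sqrt C)$ (Theorem 3). These mechanisms never saturate.

**Matching bounds for weak feedback.** For any rational squared noise scale and all sufficiently small slopes $1/B$, the upper and lower exponents agree (Theorem 4). Near-optimal preparations approximate a non-integer rational in the $B$-adic sense, so they are large and are rarely visited.

Section 4 reduces the deadline problem to approximation by bounded registers. Section 5 gives the two families. Appendices A–C contain the proofs.

## 2 Related work

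The noise process is a mean-preserving rounded autoregression [4] with discrete Gaussian (DG) innovations [3]. We take the privacy model and the facts in Section 3.2 from [1]. Compensating the likelihood by a value function is also their method. The preparation in Appendix B.2 extends one that they use at slope $1/2$.

Another version of that preprint [2] contains the closest results. Its Theorem 4 gives $\Phi(1)<a_*$ for one tap, using the Fourier frequencies created by successive roundings. When $\Phi(m)<a_*$, it also gives exponential convergence of a hierarchy of upper bounds. That argument observes that noise sometimes makes the register imitate zero, and we borrow this idea in Appendix A.2. Strictness at $\tau=1$ leaves saturation at a larger ratio possible. To exclude it, we bound the loss of every integer preparation from below.

Finite approximations of average-cost decision processes are studied in [5,6]. In ergodic optimization, suitable potentials on countable shifts have maximizing measures on finite alphabets [7], and periodic orbits approximate optimal measures at quantifiable rates [8]. Our rewards are periodic in an unbounded register, and the constraint is the time needed to reach that register. We also use standard Poisson-equation [9] and invariant-cone [10] techniques.

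## 3 Mechanism and resource laws

### 3.1 The mechanism and its deadline loss

Fix $m\ge1$, $B\ge2$ and $a\in\mathbb Z^m$ with $\gcd(a_1,B)=1$ and $\sum_i|a_i|<B$. Put $\rho=\sigma^{-2}$. The independent innovations $\eta_t$ have law $\nu(n)\propto e^{-\rho n^2/2}$ on $\mathbb Z$. Their variance is at most $\sigma^2$ [3]. Let $[y]$ round $y$ up with probability $\{y\}$ and down otherwise, using a fresh hidden coin. From zero initial balances, the mechanism computes

$$K_t=\eta_t-\Big[\sum_{i=1}^m a_iK_{t-i}/B\Big],\qquad Y_t=x_t+K_t,\tag{1}$$

and publishes $Y_t$. For $m=1$ we take $0<a<B$ and call $\gamma=a/B$ the slope.

Rules P and Q choose integer inputs from the public past. Their difference $j_t=x_t^Q-x_t^P\in\{-1,0,1\}$ is the *action*. A nonzero action is a *participation*, and each history has at most $C$ of them.

Let $\Delta_{C,T}(\varepsilon)$ be the supremum of $P(E)-e^\varepsilon Q(E)$ over rules and events on $T$ releases, and let $\Delta_C^*=\sup_T\Delta_{C,T}$. For $0<\delta<1$, let $\varepsilon_{C,T}^*(\delta)$ and $\varepsilon_C^*(\delta)$ be the least $\varepsilon\ge0$ at which these profiles are at most $\delta$. We study the *deadline loss*

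$$\mathcal E_{C,T}=\varepsilon_C^*(\delta)-\varepsilon_{C,T}^*(\delta).$$

It is nonnegative and nonincreasing in $T$. Unless stated otherwise, $c$ and $A$ denote positive constants that depend only on the mechanism and $\delta$. They may change between occurrences.

### 3.2 Known results

Let $s$ be the register of the last $m$ balances under P, and let $d$ list the last $m$ actions. Action $j$ changes $d$ to $d_j=(j,d_1,\dots,d_{m-1})$. A state is *synchronized* if $d=0$ and *pending* otherwise. The reward $g(s,d,j)$ is the Kullback–Leibler (KL) divergence between the two laws of the next release. We use three facts from [1].

**(F1) Rewards and tails** [1, Section 6 and Appendix H.1]. Under P, the register is a Markov chain whose operator $\mathsf K$ does not depend on the actions. Every action rule based on past balances is realized by an input pair. We have $0\le g\le R:=2\rho$. The log likelihood ratio of a release has uniformly bounded conditional second moment, and it vanishes when $d=0$ and $j=0$. From the zero start, $\Pr(|K_t|>N)\le2e^{-cN^2}$ for all $t$.

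**(F2) Rates** [1, Theorems 9–10 and Appendix H.6]. Let $J_t(u)$ be the largest expected sum of $g-u|j|$ over $t$ releases from $(0,0)$, with no cap. For $u\ge0$ we have $J_t(u)=t\psi(u)+O(1)$, where $\psi\ge0$. Put

$$a_*=\min\{u:\psi(u)=0\}\le(m+1)R,\qquad \Phi(\tau)=\min_{u\ge0}\{u+\tau\psi(u)\}.$$

Then $\varepsilon_C^*=Ca_*+O(\sqrt C)$. For fixed $\tau$, also $\varepsilon^*_{C,\lfloor\tau C\rfloor}=C\Phi(\tau)+O_\tau(\sqrt C)$.

**(F3) Waiting times** [1, (A.1a)]. The mean time to reach register $z$ from $s$ is at most $\|s\|_\infty+A/p_z$. Here $p_z$ is the least $m$-step probability of reaching $z$ from a fixed finite set. The Gaussian masses give $1/p_z\le e^{A(1+\|z\|_\infty^2)}$.

## 4 Physical time and bounded preparations

Call $g-a_*|j|$ the *net reward*. Let $V(s,d)$ be the supremum of the expected total net reward over uncapped rules and finite horizons. The *gap* of an action is

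$$\Gamma(s,d,j)=V(s,d)-g(s,d,j)+a_*|j|-\mathsf KV(\cdot,d_j)(s)\ge0.$$

An *entry* is a participation made at a synchronized state. Define the entry loss and its minimum over bounded registers by

$$\ell(s)=\min_{j=\pm1}\Gamma(s,0,j),\qquad \omega(N)=\min_{\|s\|_\infty\le N}\ell(s).$$

Call the mechanism *renewing* if some $H_0$ has the following property. Every rule that starts at $(0,d)$ with $d\ne0$, and never synchronizes during $H_0$ releases, has expected net reward at most $-mR-1$ over those releases.

**Proposition 1 (entry-loss reduction).** If the mechanism is not renewing, then $\Phi(m)=a_*$. If it is renewing, there is $\tau_0$ such that, for all $C\ge1$ and $\tau=T/C\ge\tau_0$,

$$cC\,\omega\big(A\sqrt{\log\tau}\big)-A\sqrt C\le\mathcal E_{C,T}\le C\,\omega\big(c\sqrt{\log\tau}\big)+A\sqrt C.\tag{2}$$

Gaussian tails restrict regular use to registers of size $O(\sqrt{\log\tau})$. Renewal forces a good rule to pay an entry loss on a positive fraction of its participations. It also makes high digits matter exponentially little, which gives the general rate.

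**Theorem 2 (uniform deadline law).** For every mechanism (1) there is $\kappa>0$ such that, for all $C\ge1$ and $T\ge2C$,

$$\mathcal E_{C,T}\le AC\big(\log(T/C)\big)^{-\kappa}+A\sqrt C.$$

In particular, $a_*-\Phi(\tau)\le A(\log\tau)^{-\kappa}$ for $\tau\ge2$.

Appendix A proves both statements. Here and below, bounds on $\Phi$ follow from (F2) by taking $T=\lfloor\tau C\rfloor$, dividing by $C$ and letting $C\to\infty$.

## 5 Slow convergence and exact exponents

### 5.1 Every first-order slope at large noise

**Theorem 3 (arbitrarily small exponents).** Fix $m=1$, coprime integers $0<a<B$, and $\alpha>0$. There is $\sigma_0=\sigma_0(a,B,\alpha)$ such that every $\sigma\ge\sigma_0$ satisfies

$$\mathcal E_{C,T}\ge cC\big(\log(T/C)\big)^{-\alpha}-A\sqrt C\qquad(C\ge1,\ T\ge2C).$$

In particular, $a_*-\Phi(\tau)\ge c(\log\tau)^{-\alpha}>0$ for every $\tau\ge2$.

A large register can imitate a chain with a constant drift. Fourier analysis shows that this drift increases the stationary reward. An integer register of size $N$ contracts to the noise scale in $O(\log N)$ steps and then loses the advantage. An exchange inequality shows that, from a nearly optimal preparation, the optimal run is still active at that time with probability at least $cN^{-2\alpha}$. Appendix B gives the proof.

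Appending zero taps does not change the transcripts. Theorem 2 therefore has no uniform exponent at any memory order.

### 5.2 Weak feedback at any rational squared scale

Put $\beta_+=e^\rho-1-\rho$ and $\beta_-=e^{-\rho}-1+\rho$. Define

$$\Lambda(y)=\beta_+\max(y,0)+\beta_-\max(-y,0),\qquad p_\sigma=\Pr(\Lambda(\eta)<\rho)\in(0,1).$$

**Theorem 4 (exact exponent).** Fix a rational $\sigma^2>0$ and take $m=a=1$. For all sufficiently large $B$ there is $\alpha_B>0$ with the following property. For every $\epsilon>0$ there are $c,A>0$ such that

$$cC(\log\tau)^{-\alpha_B-\epsilon}-A\sqrt C\le\mathcal E_{C,T}\le AC(\log\tau)^{-\alpha_B+\epsilon}+A\sqrt C$$

whenever $C\ge1$ and $\tau=T/C\ge2$. Thus $a_*-\Phi(\tau)=(\log\tau)^{-\alpha_B+o(1)}$ as $\tau\to\infty$. Moreover,

$$\alpha_B=\frac{\log(1/p_\sigma)+o(1)}{2\log B}\qquad(B\to\infty).$$

The entry loss tends to zero along integers that converge $B$-adically to $-B/(B+1)$. For large $B$, an optimal run then continues at each step with probability close to $p_\sigma$. Each further correct digit multiplies the loss by about this factor and the register size by $B$ (Appendix C). At $\sigma=1$, for example, $p_\sigma=\Pr(-2\le\eta\le1)\approx0.937$.

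### 5.3 Consequences for physical realization

Equation (30) of [1] supplies finite constants $L_C$ with

$$\Delta_C^*(\varepsilon)-\Delta_{C,T}(\varepsilon)\le L_C/(T+1)\qquad\text{for all }T\text{ and }\varepsilon\ge0.\tag{3}$$

**Corollary 5 (necessary deadlines).** In the setting of Theorem 3, any constants satisfying (3) obey $L_C\ge\exp(cC^{1/(2\alpha)})$ for large $C$. In the setting of Theorem 4, take $T=\lceil\exp(C^b)\rceil$. Then $\mathcal E_{C,T}=O(\sqrt C)$ if $b>1/(2\alpha_B)$, whereas $\mathcal E_{C,T}=C^{1-b\alpha_B+o(1)}$ if $0<b<1/(2\alpha_B)$.

For the first claim, take $T=\max\{2C,\lceil4L_C\rceil\}$. Inequality (3) and (F2) give

$$\varepsilon_{C,T}^*(1/4)\ge\varepsilon_C^*(1/2)\ge\varepsilon_C^*(1/4)-A\sqrt C.$$

Theorem 3 now forces $(\log(T/C))^{\alpha}\ge c\sqrt C$. The second claim is a substitution in Theorem 4.

## 6 Discussion

The unrestricted accountant is valid at every deadline. In our two families, however, it exceeds the true privacy parameter by $C^{1-o(1)}$ at every polynomial deadline. The exponent $\kappa$ in Theorem 2 must depend on the mechanism, and the logarithm cannot be replaced by a power of $T/C$.

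These results are asymptotic. We do not compute the thresholds on $\sigma$ and $B$, and the leading constants may be very small. We also do not decide whether some mechanism outside the two families saturates. By Proposition 1, a renewing mechanism saturates exactly when some integer register has zero entry loss.

# Supplementary proofs

## A Entry losses and the deadline law

All expectations are under P.

### A.1 Values and translations

By (F2), $\sup_tJ_t(a_*)<\infty$. Suppose a finite rule had positive expected net reward from some $(s,0)$. We could wait for $s$, run the rule, take $m$ zero actions, and repeat. The waits are almost surely finite, so $J_t(a_*)$ would be unbounded. Hence $V(s,0)=0$.

Changing the initial $d$ affects only $m$ rewards, so $0\le V\le mR$. An entry at register zero earns $\rho/2$, which gives $a_*\ge\rho/2$.

Finite-horizon values increase to $V$, so $V$ satisfies the Bellman equation. The gaps are therefore nonnegative and bounded, and each state has an action of gap zero. Fix one such action at each pending state and call the result the *tight rule*.

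Run a rule with cap $C$ from $(0,0)$. Let $n$ be its number of participations, $G$ its total gap and $\mathcal L$ its log likelihood ratio. At each release, center the sum of that release's log likelihood ratio and the next value of $V$. Telescoping gives

$$\mathcal L=a_*n-G-V(\text{final state})+M,\qquad \mathbb EM=0,\quad\mathbb EM^2\le AC.\tag{A.1}$$

The variance bound does not depend on the deadline, because at most $(m+1)C$ releases have $d\ne0$ or $j\ne0$.

We also use a *translation property*. Run two registers that are congruent modulo $B^H$ with the same innovations and coins. After $t\le H$ steps, their difference is deterministic and divisible by $B^{H-t}$. The reward depends on the register only modulo $B$. Any rule for one register can thus be copied at the other with the same first $H$ rewards.

### A.2 Renewal

Suppose the mechanism is not renewing. For every $H$, some rule from a state $(0,d)$ stays pending for $H$ releases and has expected net reward above $-mR-1$. It makes at least $\lfloor H/m\rfloor$ participations. Copying its actions from $(0,0)$ gives

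$$J_H(u)\ge(a_*-u)\lfloor H/m\rfloor-2mR-1\qquad(0\le u\le a_*).$$

Hence $u+m\psi(u)\ge a_*$ for all $u\ge0$, and $\Phi(m)=a_*$.

Now assume renewal. A *block* starts at a pending state and ends at synchronization or after $m+H_0$ releases, whichever comes first. Its *score* is its total gap, plus one if it synchronizes.

**Block lemma.** Under any rule and from any pending state, the expected score is at least a constant $c>0$.

*Proof.* First let the register be divisible by $B^{H_0}$. Let $q$ be the probability of synchronizing within $H_0$ releases. Modify the rule so that it plays $+1$ from the moment it would synchronize.

By translation and renewal, the modified rule has expected net reward at most $-mR-1$. Since $0\le V\le mR$, its expected total gap is at least one. The original rule therefore has expected gap at least $1-qH_0\sup\Gamma$ up to synchronization or time $H_0$. So either $q$ or this expected gap is bounded below by a positive constant.

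From an arbitrary state, the next $m$ balances are all divisible by $B^{H_0}$ with probability at least $\nu(B^{H_0})^m$. On this event, either the rule has already synchronized or the first case applies. ∎

Under the tight rule, the time to synchronization thus has a uniform geometric tail. Copy that rule at a congruent register until synchronization or time $H$. Translation and $0\le V\le mR$ give the bound on $V$ below, and one more transition gives the bound on $\ell$:

$$s\equiv s'\pmod{B^H}\ \Longrightarrow\ |V(s,d)-V(s',d)|+|\ell(s)-\ell(s')|\le Ae^{-cH}.\tag{A.2}$$

Next take any finite rule from $(0,0)$ and append $m$ zero actions. Let $X$ count its entries, and split its pending releases into consecutive blocks. There are between $n/(m+H_0+1)$ and $mn$ blocks. Their scores are bounded and sum to at most $G+X$. Centering each score at the start of its block gives

$$G+X\ge c_1n+M',\qquad \mathbb EM'=0,\quad\mathbb EM'^2\le A\,\mathbb En,\tag{A.3}$$

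for some $0<c_1\le1$.

It follows that $\inf_s\ell(s)=0$. Otherwise $G\ge cX$, and (A.3) gives $\mathbb EG\ge c'\,\mathbb En$ for some $0<c'<a_*$. The expected net reward equals $-\mathbb EG$, so $J_t(a_*-c')\le0$ for every $t$. This contradicts the minimality of $a_*$ in (F2).

Every register is congruent modulo $B^H$ to one of norm at most $B^H$. With (A.2), we obtain

$$\omega(N)\le A(1+N)^{-2\kappa}\qquad\text{for some }\kappa>0.\tag{A.4}$$

### A.3 Proofs of Proposition 1 and Theorem 2

By (F2), it suffices to prove (2) with $Ca_*-\varepsilon_{C,T}^*$ in place of $\mathcal E_{C,T}$.

**Lower bound on the loss.** Take any legal rule and append $m$ zero actions. This cannot lower its privacy profile. Put $N=A\sqrt{\log\tau}$ and $\omega=\omega(N)\le a_*$. For a large enough $A$, (F1) bounds the expected number of registers of norm above $N$ by $C/\tau$.

For $\tau\ge\tau_0$, the Markov and Chebyshev inequalities give an event of probability at least $1-\delta$ with two properties. At most $c_1C/2$ registers have norm above $N$, and $|M|+|M'|\le A\sqrt C$. On this event $G\ge\omega(X-c_1C/2)$, so (A.3) gives

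$$(1+\omega)G\ge\omega\big(c_1n-c_1C/2-A\sqrt C\big).$$

Add the inequality $(1+\omega)a_*(C-n)\ge\omega c_1(C-n)$ to get

$$G+a_*(C-n)\ge cC\omega-A\sqrt C.$$

By (A.1), $\mathcal L\le Ca_*-cC\omega+A\sqrt C$ with probability at least $1-\delta$. Every event satisfies $P(E)-e^\varepsilon Q(E)\le P(\mathcal L>\varepsilon)$, so the left inequality in (2) follows.

**Upper bound on the loss.** Put $N=c\sqrt{\log\tau}$ and choose $s$ attaining $\omega(N)$. Repeatedly wait for $s$, enter with the better sign, and follow the tight rule until synchronization. After the $C$th participation, use zero actions. Then $G\le C\omega(N)+A$.

Each tight run has bounded mean length, and each step increases the register norm by at most $|\eta|+1$. The run therefore ends at mean norm at most $N+A$. By (F3), the $C$th participation occurs at mean time at most $Ce^{A(1+N^2)}$. For small $c$, this is at most $AC\sqrt\tau$.

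Markov's inequality and (A.1) now show that, for $\tau\ge\tau_0$, the event

$$E=\{\mathcal L\ge l\},\qquad l=Ca_*-C\omega(N)-A\sqrt C,$$

has P-probability at least $(1+\delta)/2$ at time $T$. Also $Q(E)\le e^{-l}P(E)$. At $\varepsilon=l+\log((1-\delta)/2)$, its payoff is at least $(1+\delta)^2/4>\delta$. This proves the right inequality in (2).

For renewing mechanisms, Theorem 2 follows from (2) and (A.4). For the others, $\Phi(m)=a_*$ gives $\mathcal E_{C,T}\le A\sqrt C$ whenever $T\ge mC$.

Bounded ratios $T/C\ge2$ only affect the constants. For upper bounds use $\mathcal E_{C,T}\le AC$, and for lower bounds use monotonicity in $T$. ∎

### A.4 First-order coordinates

Let $m=1$. Negating $(k,d,j)$ preserves rewards and transition probabilities. Write

$$g_j(k)=g(k,1,j),\qquad W(k)=V(k,1),\qquad w_*=a_*-\rho/2,\qquad D(b)=w_*-\mathbb EW(b+\eta).$$

An entry at $Bz$ earns $\rho/2$, so $D(-az)=\Gamma(Bz,0,1)\ge0$. The horizon-$H$ value is $B^H$-periodic and at most $V$, and $a$ is invertible modulo $B^H$. Letting $H\to\infty$ gives $D(b)\ge0$ for every integer $b$.

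Revealing the rounding coin leaves two integer translates of $\nu$. Convexity of KL therefore gives $g(k,0,\pm1)\le\rho/2$ and $g(k,1,-1)\le(1-\gamma)\rho/2$. The first inequality shows that

$$\ell(k)\ge\min_{|b|\le|k|}D(b),\qquad\text{while}\qquad \ell(Bz)\le D(-az).\tag{A.5}$$

The second, together with $D\ge0$, shows that reversing the sign has gap at least $\gamma\rho/2$. The Bellman equation reduces to a choice between *stopping* with $j=0$ and *continuing* with $j=1$:

$$W(k)=\max\big\{g_0(k),\ g_1(k)-\rho/2-\mathbb ED(-[\gamma k])\big\}.\tag{A.6}$$

For $\iota\in\{0,1\}$, consider the chain $k\mapsto\iota+\eta-[\gamma k]$. Common innovations and coins contract mean distances by the factor $\gamma$. The chain therefore converges to a stationary law $\mu_\iota$.

**Renewal criterion.** The mechanism is renewing if $\mu_0(g_1)<a_*$, or if $g_1(k)<\rho/2$ for some $k$.

*Proof.* Suppose it is not renewing. Then there are rules of every length that never stop and have expected total gap at most $2R+1$. The sign $j_t$ is chosen before $\eta_t$. By (F1), $\Pr(j_tK_t=k)\ge c_k>0$ for each integer $k$, uniformly in $t\ge1$ and in the rule.

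Continuing must therefore have gap zero at every $k$, which means $W=g_1-a_*+\mathsf KW$. Integration gives $\mu_0(g_1)=a_*$. Since $W\ge0$ and $D\ge0$, (A.6) also gives $g_1\ge\rho/2$. ∎

Under renewal, $\inf D=0$ by (A.5), and $D$ obeys the congruence bound (A.2).

## B Large noise

Fix $a$ and $B$, and let $\sigma$ be large. Constants in this appendix do not depend on $\sigma$. The results of A.2 are used only qualitatively.

### B.1 Reward expansion

Let $\varsigma(r)=\{r\}(1-\{r\})$. For $j\in\{0,1\}$, put $h=j+\gamma$, $v=\varsigma(\gamma k)$ and $v'=\varsigma(\gamma k-\gamma)$. We show that, uniformly in $k$,

$$g_j(k)=\frac{\rho h^2}2+\rho^2\Big(\frac{(v-v')^2}4-\frac{h^2v'}2\Big)+O(\rho^{5/2}).\tag{B.1}$$

Let $\beta=\gamma k-[\gamma k]$, and define $\beta'$ in the same way at $k-1$. These variables are centered, with variances $v$ and $v'$. Let $z$ be the next balance plus $\gamma k$, so that $z$ has the law of $\eta+\beta$. Put $\Psi_\beta(t)=\log\mathbb Ee^{t\beta-\rho\beta^2/2}$. Factoring the Gaussian out of each mixture gives

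$$g_j(k)=\rho h^2/2+\mathbb E\Psi_\beta(\rho z)-\mathbb E\Psi_{\beta'}(\rho(z-h)).$$

The joint cumulant generating function of $(\beta',\beta'^2)$ has bounded derivatives of each positive order. Writing $m_i=\mathbb E\beta'^i$, Taylor's theorem gives

$$\Psi_{\beta'}(t)=\frac{v'}2(t^2-\rho)+\frac{m_3}6(t^3-3\rho t)+\frac{m_4-v'^2}{24}(t^4-6\rho t^2+3\rho^2)-\frac{v'^2t^4}{12}+O\big((|t|+\sqrt\rho)^5\big).$$

By Poisson summation, each fixed moment of $\eta$ is Gaussian up to an exponentially small error. At $t=\rho(z-h)$, the two middle terms thus have expectation $O(\rho^3)$, and

$$\mathbb E\Psi_{\beta'}(\rho(z-h))=\rho^2\big(v'(v+h^2)/2-v'^2/4\big)+O(\rho^{5/2}).$$

The same calculation with $h=0$ and $v'=v$ gives $\mathbb E\Psi_\beta(\rho z)=\rho^2v^2/4+O(\rho^{5/2})$. This proves (B.1).

### B.2 A drift that increases the reward

Put $\chi=2\pi^2\sigma^2/B^2$. We prove

$$a_*-\mu_0(g_1)\ge\mu_1(g_1)-\mu_0(g_1)\ge c\rho^2e^{-4\chi/3}.\tag{B.2}$$

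In particular, the mechanism is renewing.

**Realizing the drift.** Choose an integer $r_0$ with $B^H\mid(a+B)r_0+B$, and set $r_{t+1}=-1-\gamma r_t$. Each step multiplies $(a+B)r_t+B$ by $-\gamma$. Hence $r_t$ is an integer multiple of $B$ for $t<H$.

Let $\widetilde K_t$ be the chain with $\iota=1$, started at zero. Up to time $H$, the sum $\widetilde K_t+r_t$ is the actual chain started at $r_0$. Continuing $H$ times gives

$$\sum_{t<H}\big(\mathbb Eg_1(\widetilde K_t)-a_*\big)\le W(r_0)\le R.$$

Thus $\mu_1(g_1)\le a_*$.

**The first harmonic of the reward.** Write $\mathrm e(r)=e^{2\pi ir}$ and $g_1(k)=\sum_l\widehat g_l\,\mathrm e(lk/B)$, where $-B/2<l\le B/2$. By (B.1), $\widehat g_l=O(\rho^2)$ for $l\ne0$. The term $-h^2v'/2$ is even about $k=1$, and $(v-v')^2/4$ is even about $k=1/2$. Hence there are real $q_1,q_2$, independent of $\sigma$, with

$$\widehat g_1=\rho^2\big(q_1\mathrm e(-1/B)+q_2\mathrm e(-1/(2B))\big)+O(\rho^{5/2}).$$

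We claim that $q_1>|q_2|$. Let $aa'\equiv1\pmod B$. Replacing a 1-periodic function $f$ by its central second difference at step $1/B$ multiplies $\sum_{k\bmod B}f(\gamma k)\mathrm e(-k/B)$ by $-4\sin^2(\pi a'/B)$.

For $-h^2\varsigma(r-\gamma)/2$, this second difference is a constant minus $(h^2/B)\mathbf 1\{k\equiv1\}$. Therefore

$$q_1=\frac{h^2}{4B^2\sin^2(\pi a'/B)}.$$

The function $\varsigma(r)-\varsigma(r-\gamma)$ is piecewise linear between the extremes $\pm\gamma(1-\gamma)$, with slopes $2(1-\gamma)$ and $-2\gamma$. One quarter of its square has a derivative of total variation $4\gamma(1-\gamma)\le1$ on the circle. The absolute second differences of this quarter square thus sum to at most $1/B$. So $|q_2|\le q_1/h^2<q_1$.

**Frequency paths.** Let $\operatorname{sinc}r=\sin(\pi r)/(\pi r)$. Poisson summation for the triangular function gives

$$\mathbb E\,\mathrm e(\xi[y])=\sum_{n\in\mathbb Z}\operatorname{sinc}^2(\xi+n)\,\mathrm e((\xi+n)y).$$

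The weights sum to one. Define a chain in $(-1/2,1/2]$ by choosing $n$ with weight $\operatorname{sinc}^2(\xi_t+n)$ and setting $\xi_{t+1}\equiv-\gamma(\xi_t+n)\pmod1$. Its law does not depend on $\sigma$ or $\iota$. With $\widehat\nu(\xi)=\mathbb E\,\mathrm e(\xi\eta)$, iteration gives

$$\int\mathrm e(\xi_0k)\,d\mu_\iota(k)=\lim_{H\to\infty}\mathbb E\prod_{t<H}\mathrm e(\iota\xi_t)\,\widehat\nu(\xi_t).\tag{B.3}$$

Put $y_t=B\xi_t$, so that $y_{t+1}+\gamma y_t\in\mathbb Z$. Poisson summation for $\nu$ gives, when $\sigma\ge1$,

$$e^{-\chi y_t^2}\le\widehat\nu(\xi_t)\le\min\{1,3e^{-\chi y_t^2}\}.\tag{B.4}$$

Call a path from $y_0=1$ *minimal* if $|y_1|\le1/2$ and $y_{t+1}=-\gamma y_t$ for all $t\ge1$. There is one minimal path, or two when $\gamma=1/2$, and $|y_1|=\min(\gamma,1-\gamma)$. Each has positive probability. Indeed, $a$ is invertible modulo $B$, every weight at $\xi_0=1/B$ is positive, and $\prod_{t\ge1}\operatorname{sinc}^2\xi_t>0$.

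A minimal path satisfies

$$\sum_ty_t^2=1+\frac{y_1^2}{1-\gamma^2}\le\frac43,\qquad \Sigma:=\sum_ty_t=1+\frac{y_1}{1+\gamma}\in\Big[\frac23,\frac43\Big].$$

Let $\Pi$ be the common value of $\prod_t\widehat\nu(\xi_t)$ on the minimal paths. Then $\Pi\ge\exp(-\chi\sum_ty_t^2)\ge e^{-4\chi/3}$.

Three cases show that the remaining paths contribute $o(\Pi)$ to (B.3).

1. If $|y_0|\ge2$, the first factor is at most $3e^{-4\chi}$.
2. If $y_0=1$ and $y_{t+1}\ne-\gamma y_t$ for some $t\ge1$, then $y_t^2+y_{t+1}^2\ge1/(1+\gamma^2)>1/2$. Three factors bound the product by $27e^{-3\chi/2}$.
3. Only finitely many other nonminimal paths start at $y_0=1$, and each has a strictly larger $\sum_ty_t^2$. A fixed finite number of factors in (B.4) suffices for each.

For $B\ge3$, the harmonic $l=-1$ is the conjugate of $l=1$. Up to $o(1)$, the ratio $(\mu_1(g_1)-\mu_0(g_1))/(\rho^2\Pi)$ is therefore a fixed positive combination, over the minimal paths, of

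$$\operatorname{Re}\Big[\big(q_1\mathrm e(-\tfrac1B)+q_2\mathrm e(-\tfrac1{2B})\big)\big(\mathrm e(\tfrac\Sigma B)-1\big)\Big]=2\sin\frac{\pi\Sigma}B\Big(q_1\sin\frac{\pi(2-\Sigma)}B+q_2\sin\frac{\pi(1-\Sigma)}B\Big).$$

The outer sine is positive. The sine multiplying $q_1$ is at least $\sin(2\pi/(3B))$. The sine multiplying $q_2$ has modulus at most $\sin(\pi/(3B))$. The expression is positive, which proves (B.2).

### B.3 Small registers have little value

We show that

$$W(k)\le\gamma^2\rho/2+A\rho^2\qquad(|k|\le\sigma^2).\tag{B.5}$$

By (B.4), the oscillation of $\mathsf Kg_1$ is at most $\epsilon_1=A\rho^2e^{-\chi}$. It is therefore $\epsilon_1$-Lipschitz on the integers. The law $\mu_0$ has mean absolute value $O(\sigma)$. Contraction shows that $\phi=\sum_{t\ge0}(\mathsf K^tg_1-\mu_0(g_1))$ converges and satisfies

$$\phi-\mathsf K\phi=g_1-\mu_0(g_1),\qquad|\phi(k)|\le A\rho^2+A\epsilon_1(|k|+\sigma).$$

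Start the tight rule at $(k,1)$ and let $\zeta$ count its continuations. Renewal gives $\mathbb E\zeta<\infty$. Each step raises the second moment of the register by at most $2\sigma^2$, so $\mathbb EK_{\zeta\wedge H}^2\le k^2+2\sigma^2\mathbb E\zeta$. Telescope $\phi$ up to time $\zeta\wedge H$ and let $H\to\infty$. This gives

$$W(k)\le\max g_0+A\rho^2+A\epsilon_1\big(|k|+\sigma+\sigma\sqrt{\mathbb E\zeta}\big)-(a_*-\mu_0(g_1))\,\mathbb E\zeta.$$

By (B.2), the two terms involving $\zeta$ sum to at most

$$\frac{A\epsilon_1^2\sigma^2}{a_*-\mu_0(g_1)}\le A\rho e^{-2\chi/3}=O(\rho^2).$$

Also $\epsilon_1\sigma^2=O(\rho^2)$. Equation (B.1) now yields (B.5).

### B.4 Surviving runs and the proof of Theorem 3

We may assume $\alpha\le1/2$. Put

$$\theta=\gamma^{2\alpha}\ge\gamma,\qquad A_2=\frac2{\gamma-\gamma^2},\qquad \epsilon=\frac{\gamma(1-\theta)}{2(5+2A_2)}.$$

By (B.1) and (B.2), $w_*\ge(\gamma+\gamma^2/2)\rho-A\rho^2$. By (A.6), a suitable $A_1$ makes $f=w_*+A_1\rho^2-W$ satisfy

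$$0\le f\le A\rho,\qquad \mathbb Ef(b+\eta)=D(b)+A_1\rho^2.$$

Call $k$ *bad* if $f(k)\ge\gamma\rho/2$. Every stopping state is bad, because $W=g_0$ there. By (B.5), so is every $k$ with $|k|\le\sigma^2$.

**A wide region of small deficit.** Since $\inf D=0$, we can choose an integer $b^\circ$ with $D(b^\circ)\le\rho^2$. Then $\mathbb Ef(b^\circ+\eta)^2\le A\rho^3$. For integer $w$, completing the square gives $\sum_n\nu(n-w)^2/\nu(n)=e^{\rho w^2}$. Cauchy–Schwarz then gives

$$D(b^\circ+w)\le\min\{A\rho,\ A\rho^{3/2}e^{\rho w^2/2}\}\le\epsilon\rho(1+\rho w^2).\tag{B.6}$$

For the last step, use the first bound when $\rho w^2\ge A/\epsilon$. Otherwise use the second bound and take $\sigma$ large.

**An exchange inequality.** Fix an integer $b$. Set $b_0=b$, $K_t=b_t+\eta_t$ and $b_{t+1}=-[\gamma K_t]$. Let $\mathcal S_t$ be the event that the tight rule continues at $K_0,\dots,K_{t-1}$. For every integer $n$,

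$$\mathbb E[D(b_t);\mathcal S_t]\le D(b)+\mathbb E[D(b_t+n);\mathcal S_t].\tag{B.7}$$

To prove this, copy the first $t$ decisions at the start $b+B^tz$. Their rewards are unchanged, while $b_t$ moves by $(-a)^tz$. The original decisions attain the Bellman value, and the copied decisions cannot exceed it. Subtracting gives

$$D(b)-D(b+B^tz)\ge\mathbb E\big[D(b_t)-D(b_t+(-a)^tz);\mathcal S_t\big].$$

The term $D(b+B^tz)$ is nonnegative and may be dropped. Choose $z$ with $(-a)^tz\equiv n\pmod{B^H}$, and let $H\to\infty$ using (A.2).

**Survival.** Put

$$\bar b_t=(-\gamma)^tb,\qquad p_t=\Pr(\mathcal S_t),\qquad v_t=\rho\,\mathbb E[(b_t-\bar b_t)^2;\mathcal S_t].$$

Innovations and rounding errors are centered, and $\mathcal S_{t+1}\subseteq\mathcal S_t$. Hence $v_{t+1}\le\gamma^2v_t+2p_t$. Apply (B.7) with $n=b^\circ-\lfloor\bar b_t\rfloor$, and then (B.6). For large $\sigma$,

$$\mathbb E[f(K_t);\mathcal S_t]\le D(b)+\epsilon\rho(4p_t+2v_t).\tag{B.8}$$

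Let $H$ be the first time with $|\bar b_H|\le1$, and suppose $D(b)\le\epsilon\rho\theta^H$. We show by induction that $p_t\ge\theta^t$ and $v_t\le A_2p_t$ for $t\le H$. Both hold at $t=0$. If they hold at some $t\le H$, then (B.8) and Markov's inequality give

$$\Pr(K_t\text{ is bad}\mid\mathcal S_t)\le2\epsilon(5+2A_2)/\gamma=1-\theta.\tag{B.9}$$

Thus $p_{t+1}\ge\theta p_t$ and $v_{t+1}\le\gamma A_2p_t\le A_2p_{t+1}$, which completes the induction.

At time $H$ we obtain $\mathbb E[K_H^2\mid\mathcal S_H]\le A\sigma^2$. Hence $|K_H|\le\sigma^2$ with conditional probability at least $1-A\rho$. All such states are bad, which contradicts (B.9) for large $\sigma$.

The threshold on $\sigma$ does not depend on $b$. Consequently,

$$D(b)>\epsilon\rho\theta^H\ge\epsilon\rho\,\gamma^{2\alpha}(1+|b|)^{-2\alpha}\qquad(b\in\mathbb Z).$$

Equation (A.5) and Proposition 1 prove Theorem 3. ∎

## C Weak feedback

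Fix $\sigma$ and take $m=a=1$. Constants in this appendix do not depend on $B$. Unless another limit is stated, $o(1)$ refers to $B\to\infty$. The bound (A.2) is used only at fixed $B$.

### C.1 Limiting rewards

Let $I(r,r')$ be the KL divergence between the laws of $\eta+[r]$ and $\eta+[r']$. On each closed unit square of the integer grid, both laws are affine in their parameters. Ratios of neighboring masses of $\nu$ grow at most exponentially, so the series defining $I$ can be differentiated termwise there.

With $r=-k/B$, we have $g_j(k)=I(r,r+j+1/B)$. Bounding KL by the chi-square divergence gives $g_0\le AB^{-2}$.

At $(0,1)$, the derivative of $I$ in $r$ is $-\rho$ on both sides. We also have

$$\sum_n\frac{\nu(n)\nu(n-2)}{\nu(n-1)}=e^{-\rho},\qquad \sum_n\frac{\nu(n)^2}{\nu(n-1)}=e^\rho.$$

The right and left derivatives in $r'$ are therefore $1-e^{-\rho}$ and $e^\rho-1$.

It follows that $I(r,r+1)$ decreases from $\rho/2$ at rate $\beta_-$ to the right of zero and at rate $\beta_+$ to the left. The strict log-sum inequality gives $I(r,r+1)<\rho/2$ for $r\notin\mathbb Z$. By compactness, $I(r,r+1)\le\rho/2-c\operatorname{dist}(r,\mathbb Z)$.

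Define $u(y)=B\big(g_1(1+y)-g_0(1+y)-\rho/2\big)$. The preceding estimates give

$$u(y)\to\rho-\Lambda(y)\ \text{ for each }y,\qquad u(y)\le A-c\operatorname{dist}(y,B\mathbb Z).\tag{C.1}$$

In particular, $g_1(\lfloor B/2\rfloor)<\rho/2$ for large $B$, so the mechanism is renewing.

### C.2 The best digit

Put $f=(\rho-\Lambda)_+$ and $F(w)=\mathbb Ef(w+\eta)$. We show that $F$ has its unique maximum over the integers at $w=0$.

Both $f$ and $\nu$ are log-concave sequences, and convolution preserves this property [11]. It suffices to compare $F(0)$ with its two neighbors. Writing $\delta_y=\nu(y)-\nu(y+1)>0$ for $y\ge0$, we have

$$F(0)-F(1)=\sum_{y\ge0}\big(f(-y)-f(y+1)\big)\delta_y,$$

$$F(0)-F(-1)=\sum_{y\ge0}\big(f(y)-f(-1-y)\big)\delta_y.$$

The first sum is positive because $\beta_-<\beta_+$. For the second we distinguish two cases.

If $\rho\ge1.4$, then $\beta_->0.64$, $\delta_0>\nu(1)$, $f(-2)<0.11$ and $f(-3)=0$. The sum exceeds $(0.64-0.11)\nu(1)>0$.

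Now let $\rho\le1.4$. The indices with $f(-1-y)>0$ form an initial segment containing zero. Their terms are at least $(\beta_--y(\beta_+-\beta_-))\delta_y$, and all later terms are nonnegative. The partial sums of these lower bounds start positive, rise, and then decrease to

$$\beta_-\nu(0)-(\beta_+-\beta_-)\Pr(\eta\ge1)=\nu(0)(\cosh\rho-1)-(\sinh\rho-\rho).$$

Comparing power series gives $\sinh\rho-\rho\le(\rho/3)(\cosh\rho-1)$. Poisson summation gives $\nu(0)\ge\sqrt{\rho/(2\pi)}/1.001>\rho/3$ in this range. The limit is positive, and so is every partial sum.

### C.3 The limiting preparation

Write $\mathsf D=BD$ and $z_y=-[(1+y)/B]$, so that $\mathbb E|z_y|=|1+y|/B$. For $b=1-Bb'$ and any integer $w$, equation (A.6) becomes

$$Bw_*-\mathsf D(b+w)=\sum_y\nu(y-w)\Big(Bg_0(1+y)+\big(u(y)-\mathbb E\,\mathsf D(b'+z_y)\big)_+\Big).\tag{C.2}$$

By (C.1), the right side is at most $F(w)+o(1)$, uniformly in $b'$ and $|w|\le B/2$. Every integer has the form $b+w$ with such a $w$. Since $\inf D=0$, we obtain

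$$Bw_*\le F(0)+o(1),\qquad 0\le\mathsf D\le A.\tag{C.3}$$

By (A.2), the limit

$$\mathsf D^*(w)=\lim_{t\to\infty}\mathsf D\Big(w+\sum_{i=0}^{t-1}(-B)^i\Big)$$

exists uniformly in $w$. It satisfies (C.2), with $\mathsf D^*(w)$ on the left and $\mathsf D^*(z_y)$ on the right. At $w=0$ this gives

$$Bw_*-\mathsf D^*(0)=\mathbb E\big(\rho-\Lambda(\eta)-\mathsf D^*(0)\big)_++o(1)\ge F(0)-p_\sigma\mathsf D^*(0)-o(1).$$

Since $p_\sigma<1$, (C.3) forces $\mathsf D^*(0)\to0$ and $Bw_*\to F(0)$. In particular, for each fixed $y$,

$$r_y:=u(y)-\mathbb E\,\mathsf D^*(z_y)\longrightarrow\rho-\Lambda(y).$$

For every integer $b$, put $E_b(w)=\mathsf D(b+w)-\mathsf D^*(w)$. If $b\not\equiv1\pmod B$, then C.2 and the bound after (C.2) give $E_b(0)\ge c$ for large $B$. If $b=1-Bb'$, subtracting the two recursions gives

$$E_b(w)=\sum_y\nu(y-w)\,\varphi_y\big(\mathbb EE_{b'}(z_y)\big),\qquad\varphi_y(s)=(r_y)_+-(r_y-s)_+.\tag{C.4}$$

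Each $\varphi_y$ is nondecreasing and 1-Lipschitz, and it vanishes at zero.

Define the *level* $t(b)$ as the largest $t$ with $B^t\mid(B+1)b-1$. Every integer has finite level. Level zero means $b\not\equiv1\pmod B$, and $t(1-Bb')=t(b')+1$.

### C.4 Exact decay and the proof of Theorem 4

Use the norm $\|E\|=\sup_w|E(w)|/(1+|w|)$. For integer $z$ we have $|E(z)-E(0)|\le3\|E\|\,|z|$. Therefore

$$\sum_y\nu(y-w)\,\big|\mathbb EE(z_y)-E(0)\big|\le A\|E\|(1+|w|)/B.\tag{C.5}$$

**An invariant cone.** Let $s\ge0$ lie in the bounded range allowed by (C.3). Then $0\le\varphi_y(s)\le s$ for all $y$. Since $r_0\to\rho$, there is also $c_0>0$ with $\nu(0)\varphi_0(s)\ge2c_0s$.

Choose $A_0\ge2/c_0$ so that $\|E_b\|\le A_0E_b(0)$ at level zero. Suppose this inequality holds for $b'$, with $E_{b'}(0)>0$. For $b=1-Bb'$ and large $B$, (C.4) and (C.5) give

$$E_b(0)\ge c_0E_{b'}(0),\qquad\|E_b\|\le2E_{b'}(0).\tag{C.6}$$

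By induction on the level, $\|E_b\|\le A_0E_b(0)$ and $E_b(0)>0$ for every integer $b$. Thus $\mathsf D(b)>\mathsf D^*(0)\ge0$. Since $\inf D=0$, we conclude that $\mathsf D^*(0)=0$ and $\mathsf D(b)=E_b(0)$.

**Convergence of successive ratios.** Fix a large $B$. By (A.2), $\sup_w|E_b(w)|\to0$ as $t(b)\to\infty$. As $\epsilon\downarrow0$, the quotient $\varphi_y(\epsilon s)/\epsilon$ tends to $s$, $0$ or $\min(s,0)$, according as $r_y$ is positive, negative or zero. Let $\mathcal T$ be the map in (C.4) with these limits in place of $\varphi_y$.

Let $\Omega$ be the set of pointwise limits of $E_b/E_b(0)$ along sequences with $t(b)\to\infty$. It is nonempty and has norm at most $A_0$. By diagonal extraction and dominated convergence, each member equals $\mathcal TE/(\mathcal TE)(0)$ for some $E\in\Omega$. For this $E$, (C.6) gives $(\mathcal TE)(0)\ge c_0$ and $\|\mathcal TE\|\le2$.

Any two members $E,E'$ of $\Omega$ agree at zero. Applying (C.5) to their difference gives

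$$\|\mathcal TE-\mathcal TE'\|\le A\|E-E'\|/B.$$

Hence $\operatorname{diam}\Omega\le(A/B)\operatorname{diam}\Omega$. For large $B$, the set $\Omega$ is a single point $E^*$. It follows that

$$D(1-Bb')/D(b')\longrightarrow\lambda_B:=(\mathcal TE^*)(0)\qquad\text{as }t(b')\to\infty.$$

**The exponent.** By (C.5), $\lambda_B=\Pr(r_\eta>0)+O(1/B)$. For rational $\rho>0$, the number $e^\rho$ is irrational, so no integer $y$ has $\Lambda(y)=\rho$. Therefore $\lambda_B\to p_\sigma$. In particular, $0<\lambda_B<1$ for large $B$.

At such a fixed $B$, all successive ratios lie in $[c_0,2]$. At level zero, $D$ lies between two positive constants. Hence

$$D(b)=\lambda_B^{\,t(b)(1+o(1))}\qquad\text{uniformly as }t(b)\to\infty.$$

An integer of level $t$ has absolute value at least $(B^t-1)/(B+1)$. The integer $\sum_{i<t}(-B)^i$ has level $t$ and absolute value at most $B^t$. The largest level among $|b|\le N$ is thus $\log_BN+O(1)$.

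Both inequalities in (A.5) now give

$$\omega(N)=N^{-2\alpha_B+o(1)}\quad(N\to\infty),\qquad\alpha_B=\frac{\log(1/\lambda_B)}{2\log B}.$$

Proposition 1 completes the proof of Theorem 4. ∎
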